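# Minimum *k* Arborescences with Bandwidth and Delay Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a digraph with $n$ vertices and $m$ arcs, each arc $a$ having a nonnegative weight, a nonnegative delay and an integer bandwidth $b(a)$. Suppose that $k$ arborescences with given roots and depth at most $h$ fit within the bandwidths. For every fixed integer $L\ge1$ and fixed $\varepsilon>0$ we find, in expected polynomial time, $k$ arborescences with these roots and depth $O(n^{1/L}h)$. Their weight is at most $2L-1+\varepsilon$ times the optimum, and they use each arc at most $(2L-1+\varepsilon)b(a)+O(\log m)$ times. A second algorithm gives depth $O(h\log n)$, weight ratio $O(\log n)$ and load $O(b(a)\log n+\log m)$.

For a common root, the depth and load bounds require only that each vertex separately can be reached by $k$ paths of delay at most $h$ within the bandwidths. This is a version of Edmonds' arborescence theorem with delays. Under this hypothesis polynomial depth is unavoidable: a load factor below $L+1-\varepsilon$ can force depth $\Omega(n^{1/L})$ even for constant $h$.

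**Key Words.** Digraph, Arborescence packing, Delay, Shallow-light tree, Random sampling, Approximation algorithm, Integrality gap.

## 1. Introduction.

Let $G=(V,A)$ be a digraph with $n\ge2$ vertices and $m$ arcs, possibly parallel. Each arc $a$ has a weight $w(a)\ge0$, a delay $\ell(a)\ge0$ and a positive integer bandwidth $b(a)$. An *$r$-tree* is a tree directed away from the vertex $r$, and an *$r$-arborescence* is a spanning $r$-tree. Its *depth* is the largest delay of a path in it. The *load* of an arc in a family of arborescences is the number of members containing the arc.

Given sources $r_1,\dots,r_k$ and a bound $h>0$, the problem of *minimum $k$ arborescences with bandwidth and delay constraints* asks for an $r_i$-arborescence of depth at most $h$ for each $i$. The loads must not exceed $b$, and the total weight is to be minimized.

Cai, Deng and Wang [1] gave an exact algorithm for the problem without delays. Their application is group multicast of text, speech and video, where every presenter needs a routing tree. Speech and video must also arrive on time. Their solution rests on Edmonds' theorem [10]: if every vertex can be reached from $r$ by $k$ arc-disjoint paths, then there are $k$ arc-disjoint $r$-arborescences. This theorem gives no control of the depth. We ask how shallow the arborescences can be made when the paths are short.

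For undirected graphs a good deal is known. Call an algorithm an $(\alpha,\beta)$-approximation if it exceeds the depth bound by a factor of at most $\alpha$ and the optimal weight by a factor of at most $\beta$. For a single tree, Marathe et al. [18] obtained $(O(\log n),O(\log n))$. For every integer $L\geq1$, Kapoor and Sarwat [16] obtained $(O(Ln^{1/L}),O(L))$, and Hershkowitz and Huang [13] obtained $(O(L),O(Ln^{1/L}))$. Chuzhoy, Parter and Tan [8] showed that $k\le n$ edge-disjoint paths of at most $h$ edges between all pairs of vertices yield $k$ spanning trees of diameter $O(h\log n)$ and load $O(\log n)$.

For general digraphs, even with $k=1$, the polynomial algorithms known to us lose a factor $n^{\varepsilon}$ in weight, with depth at most $(1+\varepsilon)h$ [2], [5]. An earlier claim of a $(2,O(\log n))$-approximation was retracted (see [13]). With no slack in the depth, the problem is as hard to approximate as the directed Steiner tree problem [14]. Planar digraphs are treated in [3] and [15]. The related question of how much network coding can shorten a broadcast is studied in [11].

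We obtain all three undirected trade-offs in arbitrary digraphs, measured against a flow relaxation (Theorem 1). We extend them to $k$ arborescences, exceeding the bandwidths by essentially the same factor as the weight, plus a logarithmic additive term (Theorem 2). We also show that, when depth $\alpha h$ is allowed, the worst weight ratio against the relaxation is

$$
\Theta\Big(\frac{\log n}{\log\alpha}\Big)\ \text{ for }\log^2n\le\alpha\le n,
\qquad
n^{\Theta(1/\alpha)}\ \text{ for }2\le\alpha\le\frac{\log n}{\log\log n}
$$

(Theorem 4). The lower bounds concern the relaxation and the hypothesis of short paths. They are not hardness results.

As in [13], [16] and [18], we work in rounds, each shrinking the set $X$ of vertices that still have to be connected. In an undirected graph a round can be paid for by an Euler tour of the optimal tree. In a digraph a round resembles a directed Steiner tree problem, whose flow relaxation has a polynomial gap [17]. Here, however, the vertices outside $X$ have short flows of their own. We add $O(|X|)$ random vertices to $X$ and take a minimum arborescence on the enlarged set. The main step is to show that the dual of this arborescence problem charges a random arc only about twice.

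Section 2 presents the algorithm for one arborescence, and Section 3 analyzes it. Section 4 treats $k$ arborescences. Section 5 contains the lower bounds, and Section 6 some open questions.

## 2. Algorithms.

All data are rational, and $\log$ has base 2. For functions $g,x$ on $A$ and $B\subseteq A$, write $g(B)=\sum_{a\in B}g(a)$ and $gx=\sum_{a\in A}g(a)x(a)$. Let $\Delta^-(S)$ denote the set of arcs entering $S$.

Let $Q(r,h)$ be the set of vectors $x\ge0$ on $A$ such that, for every $v\in V\backslash r$, there is a unit flow $f_v$ from $r$ to $v$ with

$$
f_v\le x\quad\text{and}\quad \ell f_v\le h. \tag{1}
$$

Put $f_r=0$. The incidence vector of an $r$-arborescence of depth at most $h$ lies in $Q(r,h)$. Hence

$$
\min\Big\{\sum_{i=1}^k wx_i:\ x_i\in Q(r_i,h)\ (i=1,\dots,k),\ \ \sum_{i=1}^k x_i\le b\Big\} \tag{2}
$$

is a relaxation of our problem. With the flows as variables, it is a linear program of polynomial size.

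We shall cut trees into shallow pieces in the usual way.

**LEMMA 1.** *Given an $r$-tree $T$ and $H>0$, one can find in polynomial time a set $X'\subseteq V(T)\backslash r$ with $|X'|\le\ell(T)/H$ such that every vertex of $T$ is reached from $X'\cup\{r\}$ by a path in $T$ of delay at most $H$.*

PROOF. Scan the arcs from the leaves upward. When $uv$ is scanned, check whether some path of undeleted arcs starting with $uv$ has delay greater than $H$. If so, delete $uv$ and put $v$ into $X'$. Every remaining component has depth at most $H$. The path responsible for $v$ consists of $uv$ and arcs of the component rooted at $v$. These paths are therefore arc-disjoint, which gives the bound on $|X'|$. □

Fix an integer $L\ge1$ and $0<\varepsilon\le1$, and put

$$
N=\lceil n^{1/L}\rceil,\qquad q=\lceil3/\varepsilon\rceil.
$$

The following algorithm rounds a given $x\in Q(r,h)$. It has two versions, one always calling Subroutine A1 and the other always calling Subroutine A2.

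**Algorithm A**

*Step* 0. Delete the arcs with $x(a)=0$. If $wx=0$, replace $w$ by the all-one function. Set $X=V\backslash r$, $F=\emptyset$, $W=wx$, and define a probability distribution on $V$ by
$$\mu(v)=\frac1W\sum_{a\in\Delta^-(v)}w(a)x(a).$$

*Step* 1. Call the subroutine with $X$, obtaining an arc set $B$ and a set $X'\subseteq V\backslash r$. Set $F=F\cup B$ and $X=X'$. If $X\ne\emptyset$, repeat Step 1.

*Step* 2. Output a shortest-path arborescence of $(V,F)$ from $r$ with respect to $\ell$.

**Subroutine A1**

*Step* 1. Set $\lambda=W/(q(q+1)|X|h)$ and $g=w+\lambda\ell$. Let $d(u,v)$ be the distance from $u$ to $v$ under $g$. If $X=V\backslash r$, let $T$ be an $r$-arborescence of minimum $g$-weight and go to Step 3.

*Step* 2. Form a list $Z$ consisting of $X$ followed by $q|X|$ independent samples from $\mu$. Find an $r$-arborescence of minimum $d$-weight in the complete digraph on $r$ and the entries of $Z$. Replace its arcs by shortest paths of $G$, and let $T$ be an $r$-tree containing $X$ in their union. If $g(T)>(2+5/q)W$, repeat Step 2.

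*Step* 3. Apply Lemma 1 to $T$ with $H=14q^2Nh$. Return the arc set of $T$ and the set $X'$.

**Subroutine A2**

*Step* 1. For each $t\in X$, decompose $f_t$ into paths and cycles. Let $\mathcal P_t$ consist of the paths of delay at most $(1+\varepsilon)h$ in this decomposition.

*Step* 2. Draw $\lfloor|X|/N\rfloor$ independent samples from $\mu$, and let $X'$ be the set of sampled vertices other than $r$. For each $t\in X$, choose a lightest path among the final segments of members of $\mathcal P_t$ that start in $X'\cup\{r\}$. Let $B$ be the union of the chosen paths. If $w(B)>4NW/\varepsilon$, repeat Step 2. Otherwise return $B$ and $X'$.

Subroutine A2 is a directed counterpart of the sampling step in [13], where the new centers are drawn uniformly from the old ones.

## 3. Proof for Algorithm A.

We first recall the minimum arborescence algorithm of Chu and Liu [6] and Edmonds [9], in the form needed for Step 2 of Subroutine A1.

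Regard the entries of a list $Z$ as distinct *points*, even if some lie at the same vertex. Regard $r$ as one more point, preceding all others. The algorithm creates subsets $S$ of $Z$, each with a function $D_S:V\to\mathbb R\cup\{+\infty\}$. It starts with the singletons and $D_{\{z\}}(v)=d(v,z)$. For each created set $S$, let

$$
y_S=\min\{D_S(z): z\text{ is a point not in }S\},
$$

and let $p(S)$ be the first point attaining the minimum. Whenever some currently maximal sets $S_1,\dots,S_j$ form a cycle, meaning that $p(S_i)\in S_{i+1}$ with indices modulo $j$, the algorithm creates their union $S$ with

$$
D_S=\min_i\,(D_{S_i}-y_{S_i}). \tag{3}
$$

It stops when there is no cycle. The created sets form a laminar family $\mathcal L(Z)$ with fewer than $2|Z|$ members. The numbers $y_S$ are finite and nonnegative, and the minimum $d$-weight of an arborescence on the points is $\sum_S y_S$ [6], [9].

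Two cycles present at the same time are disjoint, and contracting one does not affect the other. Thus the two contractions commute. Since the process terminates, $\mathcal L(Z)$ and the data $D_S,y_S,p(S)$ do not depend on the order of the contractions.

For $v\in V$, let $\omega(Z,v)$ be the number of minimal members, under inclusion, of

$$
\{S\in\mathcal L(Z):D_S(v)<y_S\}.
$$

**LEMMA 2.** *For every list $Z$,*
$$
\sum_{S\in\mathcal L(Z)}y_S\le W\sum_{v\in V}\mu(v)\,\omega(Z,v)+2|Z|\lambda h.
$$

PROOF. For $S\in\mathcal L(Z)$ and an arc $a=uv$, put

$$
\pi_S=\min\{\max\{D_S,0\},y_S\},\qquad \delta_S(a)=\max\{\pi_S(u)-\pi_S(v),0\}.
$$

The inequality $D_S(u)\le D_S(v)+g(a)$ holds for singletons and is preserved by (3). Hence $\delta_S(a)\le g(a)$. We claim that

$$
\sum_S\delta_S(a)\le\omega(Z,v)\,g(a). \tag{4}
$$

If $\delta_S(a)>0$, then $D_S(v)<y_S$, so $S$ contains one of the $\omega(Z,v)$ minimal sets. Let $S_1$ be such a minimal set, and let $S_1\subset S_2\subset\cdots$ be all members of $\mathcal L(Z)$ containing it. Put $e_i=-D_{S_i}(v)$. These numbers are finite, and $e_{i+1}\ge e_i+y_{S_i}$ by (3).

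Now $\delta_{S_i}(a)$ is at most the length of
$$[0,y_{S_i}]\cap[D_{S_i}(v),D_{S_i}(v)+g(a)],$$
which equals the length of $[e_i,e_i+y_{S_i}]\cap[0,g(a)]$. The intervals $[e_i,e_i+y_{S_i}]$ have disjoint interiors. So the chain contributes at most $g(a)$, and (4) follows.

Next fix $S$ and a point $t\in S$. By (3), $D_S(t)\le0$, so $\pi_S(t)=0$. Also $\pi_S(r)=y_S$. Applying the flow $f_t$ gives

$$
y_S=\sum_{a=uv}f_t(a)\big(\pi_S(u)-\pi_S(v)\big)\le\sum_a f_t(a)\delta_S(a).
$$

Arcs with $g(a)=0$ contribute nothing. For the others, $\delta_S(a)\le g(a)=w(a)+\lambda\ell(a)$ implies
$$\delta_S(a)\le w(a)\frac{\delta_S(a)}{g(a)}+\lambda\ell(a).$$
By (1),

$$
y_S\le\sum_{a:\,g(a)>0}x(a)w(a)\frac{\delta_S(a)}{g(a)}+\lambda h.
$$

Sum over $S$ and use (4). □

The next proof uses the leave-one-out symmetry of independent samples, familiar from [12] and from stable lotteries [4].

**LEMMA 3.** *Let $Z$ consist of $X$ followed by $K$ independent samples from $\mu$, and let $v$ be a further independent sample. Then*
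$$
\mathbb E\,\omega(Z,v)\le2+\frac{2|X|}{K+1}.
$$

PROOF. Let $Z^+$ consist of $X$ followed by independent samples $u_1,\dots,u_{K+1}$, and let $Z_i$ be $Z^+$ with the point $u_i$ removed. Each pair $(Z_i,u_i)$ has the same distribution as $(Z,v)$.

Say that $u_i$ *captures* $S\in\mathcal L(Z_i)$ if $D_S(u_i)<y_S$, or if $D_S(u_i)=y_S$ and $u_i$ precedes $p(S)$ in $Z^+$. The sets counted by $\omega(Z_i,u_i)$ are disjoint and captured. Hence there are at least $\omega(Z_i,u_i)$ minimal captured sets.

Let $S$ be a minimal captured set. No member of $\mathcal L(Z_i)$ properly contained in $S$ is captured. By induction from the singletons, adding $u_i$ changes none of the data $D,y,p$ of these members. We may therefore begin the run on $Z^+$ with the contractions that built $S$. It follows that $S\in\mathcal L(Z^+)$, with the same function $D_S$. Since $u_i$ captures $S$, we have $p(S)=u_i$ in this run. Thus

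$$
\omega(Z_i,u_i)\le|\{S\in\mathcal L(Z^+):p(S)=u_i\}|.
$$

Summing over $i$ gives
$$\sum_i\omega(Z_i,u_i)\le|\mathcal L(Z^+)|\le2(|X|+K+1).$$
Take expectations and divide by $K+1$. □

**LEMMA 4.** *Subroutine* A1 *makes $O(q)$ trials in expectation. Its output satisfies $|X'|\le|X|/N$, and every vertex of $X$ is reached in $B$ from $X'\cup\{r\}$ with delay at most $14q^2Nh$. Moreover, $w(B)\le(2+5/q)W$, and $w(B)\le(1+1/q)W$ if $X=V\backslash r$.*

PROOF. Suppose first that $X=V\backslash r$. Put $x'(a)=\max_v f_v(a)$. Then $x'\le x$, $\ell x'\le|X|h$, and $x'(\Delta^-(S))\ge1$ for every nonempty $S\subseteq V\backslash r$. By [9], the minimum $g$-weight of an arborescence is at most $gx'$ for any nonnegative vector satisfying these cut inequalities. Hence
$$g(T)\le W+\lambda|X|h\le(1+1/q)W.$$

Otherwise $|Z|=(q+1)|X|$, and Lemmas 2 and 3 show that in each trial

$$
\mathbb E\,g(T)\le(2+2/q)W+2W/q=(2+4/q)W.
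$$

By Markov's inequality a trial succeeds with probability at least $1/(2q+5)$.

In both cases $w(T)\le g(T)$ and

$$
\ell(T)\le g(T)/\lambda\le(2q+5)(q+1)|X|h\le14q^2|X|h.
$$

Lemma 1 gives the remaining assertions. □

**LEMMA 5.** *Subroutine* A2 *makes at most two trials in expectation. Its output satisfies $|X'|\le|X|/N$ and $w(B)\le4NW/\varepsilon$, and every vertex of $X$ is reached in $B$ from $X'\cup\{r\}$ with delay at most $(1+\varepsilon)h$.*

PROOF. Fix $t\in X$. By (1) and Markov's inequality, $\mathcal P_t$ carries flow at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. In particular it is nonempty, and only the number of trials needs proof.

Let $c_t(v)$ be the least weight of a final segment starting at $v$ of a member of $\mathcal P_t$, with $c_t(v)=+\infty$ if there is none. Let $0<\theta\le c_t(r)$. Each path of $\mathcal P_t$ has a minimal final segment of weight at least $\theta$, and the head $v$ of every arc of this segment has $c_t(v)<\theta$. Since $f_t\le x$,

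$$
\mu(\{v:c_t(v)<\theta\})\ge\frac{\varepsilon\theta}{2W}.
$$

In particular $c_t(r)\le2W/\varepsilon$. With $K=\lfloor|X|/N\rfloor$ samples, the expected weight of the path chosen for $t$ is at most

$$
\int_0^{2W/\varepsilon}\Big(1-\frac{\varepsilon\theta}{2W}\Big)^K d\theta=\frac{2W}{\varepsilon(K+1)}.
$$

Thus $\mathbb E\,w(B)\le2NW/\varepsilon$, and a trial succeeds with probability at least $1/2$. □

**THEOREM 1.** *Let $x\in Q(r,h)$ and $w\ge0$. In expected time polynomial in the input size and $1/\varepsilon$, Algorithm A finds an $r$-arborescence in the support of $x$ with depth at most $\alpha h$ and weight at most $\beta\,wx$, where*

$$
\alpha=14q^2LN,\qquad\beta=(1+\varepsilon)(2L-1)\qquad\text{with Subroutine A1}, \tag{5}
$$

$$
\alpha=(1+\varepsilon)L,\qquad\beta=4LN/\varepsilon\qquad\text{with Subroutine A2}. \tag{6}
$$

PROOF. Each round divides $|X|$ by at least $N$. As $n-1<N^L$, there are at most $L$ rounds. Concatenating the paths given by Lemma 4 or Lemma 5 over the rounds, we reach every vertex from $r$ in $F$ with delay at most $\alpha h$.

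With Subroutine A1,
$$w(F)\le(1+1/q)W+(L-1)(2+5/q)W\le(1+3/q)(2L-1)W.$$
With Subroutine A2, $w(F)\le4LNW/\varepsilon$. If $w$ was replaced in Step 0, every arc in the support of $x$ has original weight zero, so the weight bound holds in that case too. Each trial takes polynomial time. □

REMARK 1. Taking $x$ optimal in $Q(r,h)$, we get $(\alpha,\beta)$-approximations for the minimum arborescence of depth at most $h$. For example, (5) gives $(O(\sqrt n),3+\varepsilon)$ for any fixed $\varepsilon>0$, and (6) gives $(2\lceil\log n\rceil,8\lceil\log n\rceil)$.

REMARK 2. Theorem 1 holds for every $w\ge0$. By the separation theorem, $\beta x$ therefore dominates a convex combination of $r$-arborescences of depth at most $\alpha h$.

## 4. Algorithm of Packing.

We now round the vectors of (2) one after another. The arc weights come from a pessimistic estimator, as in Young's oblivious rounding [19]. Let $(\alpha,\beta)$ be given by (5) or (6), and let $\sigma>0$.

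**Algorithm B**

*Step* 0. Find an optimal solution $x_1,\dots,x_k$ of (2), with value $W^*$. Set $\gamma=m/(\varepsilon\beta W^*)$ if $W^*>0$, and $\gamma=0$ otherwise. Set $\varphi_0\equiv1$ on $A$.

*Step* 1. For $i=1,\dots,k$, do the following. Set
$$\psi_i(a)=\frac{\varphi_{i-1}(a)}{1+\sigma\beta x_i(a)}.$$
Obtain $T_i$ from Algorithm A with source $r_i$, vector $x_i$ and weights $\sigma\psi_i+\gamma w$. Set $\varphi_i(a)=(1+\sigma)\psi_i(a)$ for $a\in T_i$, and $\varphi_i(a)=\psi_i(a)$ for all other arcs.

**THEOREM 2.** *Suppose that* (2) *is feasible. In expected time polynomial in the input size and $1/\varepsilon$, Algorithm B finds $r_i$-arborescences $T_i$ $(i=1,\dots,k)$ of depth at most $\alpha h$ and total weight at most $(1+\varepsilon)\beta W^*$, such that each arc $a$ has load at most*

$$
\frac{\sigma\beta\,b(a)+\ln(2m/\varepsilon)}{\ln(1+\sigma)}. \tag{7}
$$

PROOF. The depth and running time follow from Theorem 1. That theorem also gives

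$$
\varphi_i(A)-\varphi_{i-1}(A)=\sigma\psi_i(T_i)-\sigma\beta\,\psi_ix_i\le\gamma\big(\beta\,wx_i-w(T_i)\big).
$$

Summing over $i$, we obtain

$$
\varphi_k(A)+\gamma\sum_iw(T_i)\le m+\gamma\beta W^*\le m+m/\varepsilon.
$$

This proves the weight bound if $W^*>0$. If $W^*=0$, each $T_i$ has weight zero because it lies in the support of $x_i$. Finally, an arc $a$ of load $j$ satisfies

$$
(1+\sigma)^j=\varphi_k(a)\prod_i\big(1+\sigma\beta x_i(a)\big)\le\frac{2m}{\varepsilon}\,e^{\sigma\beta b(a)},
$$

which is (7). □

**COROLLARY 1.** *If* (2) *is feasible, then $k$ arborescences with the given sources can be found in expected polynomial time with either of the following guarantees.*

(i) *For any fixed $L\ge1$ and $\varepsilon>0$: depth $O(n^{1/L}h)$, weight at most $(2L-1+\varepsilon)W^*$, and load at most $(2L-1+\varepsilon)b(a)+O(\log m)$.*

(ii) *Depth at most $2h\lceil\log n\rceil$, weight $O(W^*\log n)$, and load $O(b(a)\log n+\log m)$.*

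*For a common source $r$, it suffices that every $v\ne r$ is reached from $r$ by $k$ paths of delay at most $h$ that together use each arc $a$ at most $b(a)$ times.*

PROOF. For (i), use (5) with $\sigma=\varepsilon$, note that $\varepsilon/\ln(1+\varepsilon)\le1+\varepsilon$, and rescale $\varepsilon$. For (ii), use (6) with $L=\lceil\log n\rceil$ and $\sigma=\varepsilon=1$. Under the last hypothesis, $x_1=\dots=x_k=b/k$ is feasible for (2). □

REMARK 3. Suppose that a simple undirected graph has $k$ edge-disjoint paths of at most $h$ edges from $r$ to every other vertex. Replace each edge by two opposite arcs, and use (5) with $\varepsilon=1$ and $L=\sigma=\lceil\sqrt{\log n}\rceil$. This gives $k$ spanning trees of depth $2^{O(\sqrt{\log n})}h$ and load $O(\log n/\log\log n)$. The case of sublogarithmic load is raised in [8, Section 1.2].

## 5. Lower Bounds.

The first construction uses nested alternative routes, in the spirit of the priority Steiner tree instances of [7].

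**THEOREM 3.** *For all integers $L,M,K\ge2$ there is a digraph with at most $4M(KM)^{L-1}$ vertices, and with weights and delays in $\{0,1\}$, such that*

(i) *every vertex other than $r$ is reached from $r$ by $M$ arc-disjoint paths of delay at most $2L+1$, and*

(ii) *$w(A)>0$, and every $r$-arborescence $T$ of depth at most $D$ satisfies*
$$
w(T)\ge\Big(1-\frac D{2K}\Big)\Big(1-\Big(1-\frac1M\Big)^L\Big)w(A).
$$

PROOF. Take $M$ disjoint directed paths with $2(KM)^{L-1}$ vertices each. Their arcs have delay 0 and weights $1,0,1,\dots,0,1$ in order. These paths are the *cables* of level 1. For $j<L$, divide the vertices of each cable of level $j$ into $KM$ equal consecutive parts. The parts induce the cables of level $j+1$. The cables of any one level partition the arcs of weight 1, and a cable of level $L$ is a single arc.

The $M$ cables of level 1 form one *bundle*. The $KM$ cables of the next level inside any cable form $K$ bundles, each of $M$ consecutive cables. Each bundle gets a new vertex, its *relay*, which has the same level as its cables. If $C$ is a cable of the relay $s$, then $s$ is the *parent* of the $K$ relays of the next level inside $C$. A new vertex $r$ is the parent of the relay of level 1.

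Add the following arcs, all with weight 0 and delay 1:

- for every cable $C$ of a relay $s$, a *feed arc* from the parent of $s$ to the first vertex of $C$, and an arc from the last vertex of $C$ to $s$;
- for every relay of level $L$, $M$ parallel arcs from it to each vertex of its cables.

There are $2M(KM)^{L-1}$ cable vertices and fewer than $2(KM)^{L-1}$ relays, which gives the bound on the number of vertices.

To prove (i), we show by induction that a relay $s$ of level $j$ is reached by $M$ arc-disjoint paths of delay at most $2j$ with two further properties. They visit no relays except $s$ and its ancestors, and each traverses a different cable of $s$ completely just before entering $s$. This is clear for $j=1$.

Let $s'$ be a child of $s$ inside the cable $C$. Stop the path through $C$ at the end of the first cable of $s'$, and lead it to $s'$. Extend the other $M-1$ paths from $s$ through the other $M-1$ cables of $s'$. The arcs of these cables were used only by the path that was stopped, so the new paths are arc-disjoint. This completes the induction. The parallel arcs leaving the relays of level $L$ then serve all cable vertices.

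To prove (ii), fix a relay $s$ and let $P$ be the path from $r$ to $s$ in $T$. It enters $s$ from the last vertex of a cable $C$ of $s$. Call $C$ *chosen*. We claim that

$$
w(T\cap C)\ge\Big(1-\frac D{2K}\Big)w(C). \tag{8}
$$

Let $R$ consist of the vertices of $C$ and the relays of all bundles inside $C$. Every arc entering $R$ either leaves $s$ or enters the first vertex of $C$. Hence $P$ contains a path within $R$ from the first vertex of $C$ to the last. If $C$ has level $L$, this proves (8).

Otherwise $R$ consists of $K$ blocks, each formed by one bundle of the next level, its relay, and the descendants of that relay. The only arcs between blocks are the cable arcs from the last vertex of one block to the first vertex of the next. So $P$ crosses every block. In each block it either uses all arcs of weight 1, or visits a relay and incurs delay at least 2. The latter happens in at most $D/2$ blocks, and (8) follows.

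Call the cables of level 1 *open*. Call a cable of level $j+1$ open if it lies in an open cable of level $j$ that is not chosen. Open cables come in whole bundles, and exactly one cable of each bundle is chosen. Thus the chosen open cables of level $j$ have total weight $M^{-1}(1-1/M)^{j-1}w(A)$. All chosen open cables are pairwise disjoint. Summing (8) over them gives (ii). □

Fix $L\ge1$ and $\varepsilon>0$, and apply Theorem 3 with $L+1$ levels and a large constant $M$. Give every arc the same bandwidth $b$, and put $k=Mb$. The path hypothesis of Corollary 1 holds with $h=2L+3$. Since $M(1-(1-1/M)^{L+1})$ tends to $L+1$, there is a constant $c>0$ such that every arborescence of depth at most $cK$ has weight at least $(L+1-\varepsilon)w(A)/M$. Consequently, *any $k$ $r$-arborescences with all loads below $(L+1-\varepsilon)b$ include one of depth $\Omega(n^{1/L})$.* In particular, any fixed load factor below 2 can force linear depth.

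REMARK 4. In the digraphs of Theorem 3, network coding achieves the full rate $M$ with delay $2L+1$. Suppose that every arc carries one element of a finite field per step, and that $r$ produces $z(\tau)=(z_1(\tau),\dots,z_M(\tau))$ at step $\tau$, with $z(\tau)=0$ for $\tau<0$. The source sends $z_i(\tau)$ to the $i$th cable of level 1. Each cable vertex forwards the sum of what arrives on its cable arc and its feed arcs. At step $\tau$, a relay of level $j$ serves each child on the $i$th cable of level 1 as follows. It feeds 0 into the child's first cable, and the symbols $z_{i'}(\tau-2j)$, $i'\ne i$, into the other $M-1$ cables.

By induction on time, a relay of level $j$ knows $z(\tau)$ by step $\tau+2j$. Indeed, at step $\tau+2$ each of its cables delivers the appropriate $z_i(\tau)$ plus older symbols. If $j>1$, then at step $\tau+2j$ the differences between its consecutive cables give the other coordinates of $z(\tau)$ plus older symbols. The relays of level $L$ pass $z(\tau)$ to the cable vertices on the parallel arcs. Thus, for every fixed fraction of the broadcast capacity, routing along trees at that rate can require polynomial delay in a network where coding attains the full capacity with constant delay.

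For $\alpha\ge1$, let $\rho(n,\alpha)$ be the least $\beta$ with the following property. In every instance with at most $n$ vertices, and for every $x\in Q(r,h)$, some $r$-arborescence of depth at most $\alpha h$ has weight at most $\beta\,wx$.

**LEMMA 6.** *For all sufficiently large integers $\nu$ and all $\alpha\ge1$, we have $\rho(\nu^{\lceil4\alpha\rceil},\alpha)\ge\nu^{0.03}/2$.*

PROOF. Li and Laekhanukit [17] proved that the flow relaxation of the directed Steiner tree problem has gap $\Omega(\nu^{0.0418})$ on $\nu$ vertices. So there is a digraph $G_0$ with at most $\nu$ vertices, a root with no entering arcs, a terminal set $U$, weights $c\ge0$ and capacities $x_0$ such that:

- $x_0$ supports a unit flow from the root to each terminal, and $cx_0=1$;
- every arc set connecting the root to all of $U$ has weight greater than $\nu^{0.04}$.

Put $\Gamma=\nu^{0.03}$. There is a nonempty $U'\subseteq U$ such that no arc set of weight at most $\Gamma$ connects the root to more than half of $U'$. Otherwise repeated halving would connect all of $U$ with weight at most $(1+\log\nu)\Gamma\le\nu^{0.04}$.

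Let $J=\lceil4\alpha\rceil$. Start with one copy of $G_0$, of level 1 and with root $r$. For $j<J$, root a new copy of level $j+1$ at each vertex of $U'$ in each copy of level $j$. A copy of level $j$ has delays 0, capacities $x=x_0$ and weights $c/|U'|^{j-1}$. In each copy, add a *shortcut* from its root to every other vertex, with weight 0, delay 1 and $x=1$.

The resulting digraph has at most $\nu^J$ vertices, and $wx=J$. The root of each copy receives a unit flow of delay 0, so $x\in Q(r,1)$.

Let $T$ be an $r$-arborescence of depth at most $\alpha$. Call a copy *cheap* if the arcs of $T$ in it have $c$-weight at most $\Gamma$. Descend through the $J$ levels, choosing a uniformly random vertex of $U'$ in each copy visited. The expected total $c$-weight of $T$ in the visited copies is $w(T)$. Hence the expected number of cheap copies visited is at least $J-w(T)/\Gamma$.

In a cheap copy, the path of $T$ from its root to the chosen vertex uses a shortcut with probability at least $1/2$. Therefore $\alpha\ge(J-w(T)/\Gamma)/2$, and $w(T)\ge\Gamma J/2$. □

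**THEOREM 4.** *For all sufficiently large $n$,*

(i) *$\rho(n,\alpha)=\Theta(\log n/\log\alpha)$ if $\log^2n\le\alpha\le n$, and*

(ii) *$\rho(n,\alpha)=n^{\Theta(1/\alpha)}$ if $2\le\alpha\le\log n/\log\log n$.*

PROOF. For the upper bound in (i), use (5) with $\varepsilon=1$ and $L=\lceil2\log n/\log\alpha\rceil$. Then $N\le2\sqrt\alpha$ and $L\le3\sqrt\alpha/\log\alpha$. So the depth factor $126LN$ is at most $\alpha$ for large $n$, and the weight factor is less than $4L$.

For the lower bound, put $L=\lfloor\log n/(4\log\alpha)\rfloor$. If $L\le1$, the trivial bound $\rho\ge1$ suffices. Otherwise apply Theorem 3 with $M=L$ and $K=\lceil\alpha(2L+1)\rceil$. The number of vertices is at most
$$(KL)^L\le(3\alpha L^2)^L\le\alpha^{4L}\le n.$$
The vector $x\equiv1/M$ lies in $Q(r,2L+1)$. Every arborescence of depth at most $\alpha(2L+1)$ has weight at least $\frac12(1-1/e)L\,wx$.

For the upper bound in (ii), use (6) with $\varepsilon=1$ and $L=\lfloor\alpha/2\rfloor$, and note that $L\le\log n\le n^{1/\alpha}$. For the lower bound, apply Lemma 6 with $\nu=\lfloor n^{1/\lceil4\alpha\rceil}\rfloor$, which is at least $\lfloor(\log n)^{1/5}\rfloor$. □

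## 6. Discussions.

Two gaps remain. First, if $\alpha=n^{\delta}$ with a fixed $\delta$ satisfying $1/L<\delta<1/(L-1)$, Theorems 1 and 3 place $\rho(n,\alpha)$ between $L-o(1)$ and $2L-1+o(1)$. The factor 2 arises in Lemma 3, which counts contracted cycles as well as singletons. We do not know whether it can be removed.

Second, the fractional packing of Remark 2 has no additive term in the load, whereas (7) does. The term is negligible when the bandwidths are large compared with $\log m$. For unit bandwidths, it is open whether constant load and depth $n^{\delta}h$ can always be achieved under the path hypothesis of Corollary 1.

Finally, the spanning assumption is essential. Lemma 2 uses the flows to the sampled vertices, which may lie anywhere in the digraph. In the Steiner version mentioned at the end of [1], flows are guaranteed only to the members of a group, and the relaxation has a polynomial gap even when all delays are zero [17].
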